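\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\bfseries\Large How many components determine a strong IDT subordinator? Thresholds for exchangeable max-stable sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mai and Scherer attach to a distribution function $F$ and a L\'evy subordinator $L$ a non-decreasing process $H$ that is strongly infinitely divisible with respect to time (IDT), and with it an extreme-value copula in every dimension. We ask in which dimension this copula first determines the law of $H$ among all non-decreasing strong IDT processes with the same normalization. Let $L$ have neither drift nor killing. If $F$ has bounded support and equals a power function at the origin, up to a relative error of power order, then dimension five suffices for every $L$. Unbounded support is allowed under a moment condition. Five also suffices for $F(x)=\min\{e^{x-1},1\}$, and for this $F$ four does not suffice when $L$ has a L\'evy density bounded below near zero. For a suitable $L$ and a suitable $F$, smooth on $(0,\infty)$ and with bounded support, no finite dimension suffices. If $L$ has only $n$ jump sizes, dimension $2n+2$ suffices for every $F$. These upper bounds extend to domains of attraction: an infinite exchangeable sequence that is attracted to the model in the stated dimension is attracted to it in all dimensions.
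\end{abstract}

\noindent\textbf{Keywords:} strong IDT process; exchangeable sequence; extreme-value copula; moment problem; domain of attraction.\\
\textbf{2020 AMS Subject Classification:} 60G70; 60G09; 60G51; 44A60.

\section{Introduction}

A \emph{strong IDT subordinator} is a non-decreasing, right-continuous process $H=\{H_t\}_{t\ge0}$ with values in $[0,\infty]$ and $H_0=0$ which, for every $n$, has the law of a sum of $n$ independent copies of $\{H_{t/n}\}_{t\ge0}$. Its law is encoded by the functions
\[
\ell_d(t_1,\dots,t_d):=-\log\IE\big[e^{-H_{t_1}-\dots-H_{t_d}}\big],\qquad d\in\IN .
\]
A conditionally iid sample $\{Y_k\}_{k\in\IN}$ from $1-e^{-H}$ has the survival functions $e^{-\ell_d}$, and $\{1/Y_k\}_{k\in\IN}$ is an exchangeable max-stable sequence, see \cite{MS14}. Up to the scale $\ell_1(1)$, knowing $\ell_d$ is the same as knowing the extreme-value copula of $d$ components.

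The article \cite{MS18} studies the processes
\begin{equation}\label{defH}
H_t^{(F,L)}=\int_0^\infty-\log F\Big(\frac st-\Big)\dd L_s,\qquad t\ge0,
\end{equation}
where $F$ is a distribution function on $[0,\infty)$ with finite, positive mean and $L$ is a L\'evy subordinator with L\'evy measure $\nu_L\neq0$ and Bernstein function $\Psi_L$. \emph{Throughout, $L$ has neither drift nor killing, and $(F,L)$ is admissible}, that is $\ell_1(1)<\infty$. In that article the law of $H$ is described by the whole sequence $\ell_1,\ell_2,\dots$. Our question is how much of this sequence is needed. We define the \emph{threshold}
\[
D(F,L):=\inf\big\{d\in\IN:\text{every strong IDT subordinator $H'$ with $\ell'_d=\ell_d$ has the law of }H^{(F,L)}\big\}.
\]
The competitor $H'$ need not be of the form (\ref{defH}), and it may have drift and killing. Thus $D(F,L)$ is the first dimension in which the copula has only one extension to an exchangeable max-stable sequence.

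When $H=L$, the function $\ell_d$ only contains the numbers $\Psi_L(1),\dots,\Psi_L(d)$, so the threshold is typically infinite. One might expect the same for a family with a second functional parameter. It turns out that for many $F$ the threshold is at most five, uniformly in $L$. The article is organized as follows.

\begin{itemize}
\item \textbf{Section \ref{sec_prelim}:} We translate the question into a moment problem for an infinite measure on paths, and we give two uniqueness criteria.

The closest earlier results concern de Finetti measures. By \cite{VS19}, a mixture of $n$ iid laws is determined by $2n$ components, and by four if the mixed laws are linearly independent. \cite{New26a} and \cite{ZZ26} treat Gaussian sequences. \cite{New26b} shows that mixtures of a complete kernel are determined by four components, and that three suffice under a localization condition and for a class of exponential kernels. For the two-parameter family of paths behind (\ref{defH}), completeness generally fails as soon as $L$ has two jump sizes, see Remark~\ref{rem_complete}. Our main results concern this incomplete case. The existence of max-stable extensions, as opposed to their uniqueness, is discussed in \cite{MS20}.

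\item \textbf{Section \ref{sec_main}:} This section contains the main results.
\begin{enumerate}
\item[(i)] If $F(x)=c_0x^\alpha(1+O(x^\delta))$ at the origin, with positive constants, then $D(F,L)\le5$ under a moment condition. For bounded support this condition holds for every $L$ (Theorem~\ref{thm_power}).
\item[(ii)] If $F(x)=\min\{e^{x-1},1\}$, then $D(F,L)\le5$ for every $L$. Equality holds if $L$ has a L\'evy density bounded below near zero, as the Gamma process does (Theorem~\ref{thm_five}).
\item[(iii)] The condition at the origin in (i) cannot be replaced by smoothness on $(0,\infty)$ (Theorem~\ref{thm_infinite}).
\item[(iv)] If $L$ has only $n$ jump sizes, then $D(F,L)\le2n+2$ for every $F$ (Theorem~\ref{thm_atoms}). For a Poisson process $L$, each of the values two, three and four occurs.
\end{enumerate}

\item \textbf{Section \ref{sec_app}:} In the situations (i), (ii) and (iv), the domain of attraction of an arbitrary infinite exchangeable sequence need only be checked in the stated dimension.
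\end{itemize}
Section~\ref{sec_conc} concludes. The proofs are collected in an appendix.

\section{Anatomy of the moment problem}\label{sec_prelim}
\subsection{Technical preliminaries}

For a distribution function $K$ on $[0,\infty)$ with finite mean we write
\[
\ell^K_d(t_1,\dots,t_d):=\int_0^\infty\Big(1-\prod_{k=1}^dK\big(\tfrac s{t_k}\big)\Big)\dd s .
\]
By \cite[Lemma 2.2]{MS18}, the process (\ref{defH}) has $\ell_d=\int\ell_d^{F^y}\nu_L(\mathrm dy)$. The competitors are described by \cite[Theorem 2.2, Corollary 2.3]{Mai20}, which builds on \cite{KM18}: the strong IDT subordinators with $\ell_1(1)<\infty$ are exactly those with
\begin{equation}\label{mai}
\ell_d(t_1,\dots,t_d)=b\sum_{k=1}^d t_k+\int\ell_d^K(t_1,\dots,t_d)\,\gamma(\mathrm dK),\qquad d\in\IN,
\end{equation}
for a constant $b\ge0$ and a finite measure $\gamma$ on distribution functions with unit mean. The law of the process determines $(b,\gamma)$.

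Let $\U$ be the set of non-decreasing, right-continuous functions $u:[0,\infty)\to[0,1]$ with $u(0)=0$ and $u\not\equiv0$, and put $\bar u:=1-u$. A \emph{path measure} is a measure $\Lambda$ on $\U$ with $\int u(t)\dd\Lambda<\infty$ for all $t$. The integrals of the monomials $u(t_1)\cdots u(t_k)$ are its \emph{moments of order $k$}. We denote by $\Pol_m$ the real linear span of the monomials of degree $1,\dots,m$.

The path measure $\Lambda_{F,L}$ of the process (\ref{defH}) is the image of $\mathrm ds\,\nu_L(\mathrm dy)$ under
\[
(s,y)\mapsto u_{s,y},\qquad u_{s,y}(t):=1-F\big(\tfrac st-\big)^y .
\]
In the same way, $\mathrm ds\,\gamma(\mathrm dK)$ in (\ref{mai}) yields a path measure $\Lambda$ with
\begin{equation}\label{ellLambda}
\ell_d(t_1,\dots,t_d)=b\sum_{k=1}^d t_k+\int\Big(1-\prod_{k=1}^d\bar u(t_k)\Big)\dd\Lambda .
\end{equation}
By inclusion and exclusion, $\ell_d$ carries the same information as $\ell_1$ together with the moments of $\Lambda$ of orders $2,\dots,d$.

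\begin{definition}[Rigidity]
A path measure $\Lambda$ is \emph{$d$-rigid} if the following holds. Every path measure $\Lambda'$ that has the same moments of orders $2,\dots,d$, and satisfies $\int u(t)\dd\Lambda'\le\int u(t)\dd\Lambda$ for all $t$, has the same moments of all orders $k\ge2$.
\end{definition}

By (\ref{ellLambda}), if $\Lambda_{F,L}$ is $d$-rigid, then $D(F,L)\le d$. The definition does not require $\Lambda'$ to have any scaling property, which will matter in Section~\ref{sec_app}.

\subsection{Two uniqueness criteria}

The first criterion is the flat extension principle of \cite{CF96}, written for path measures. For $m=1$ it corresponds to the completeness theorem of \cite{New26b}.

\begin{lemma}[Flatness]\label{lem_flat}
If $\Pol_{m+1}$ lies in the closure of $\Pol_m$ in $L^2(\Lambda)$, then $\Lambda$ is $(2m+2)$-rigid.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

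The second criterion uses one order less, by reading off a parameter from the tail of a path. Let either $g_\tau(u):=\bar u(t_\tau)$ with $t_\tau$ increasing in $\tau>0$, or $g_\tau(u):=u(t_\tau)$ with $t_\tau$ decreasing. The \emph{rate} of $u\in\U$ is
\[
R(u):=\liminf_{n\to\infty}-\tfrac1n\log g_n(u)\in[0,\infty].
\]

\begin{lemma}[Transfer of the rate]\label{lem_rate}
Let $m\in\IN$, and let $\Lambda$ be a path measure under which $R<\infty$ almost everywhere. Assume for all $a\in L^2(\Lambda)$ and $c>0$:
\begin{itemize}
\item[(T)] If $\int a\,q_\tau\dd\Lambda=O(e^{-c\tau})$ as $\tau\to\infty$ for every family $q_\tau\in\Pol_m$ with $|q_\tau|\le g_\tau$ on $\U$, then $a=0$ almost everywhere on $\{R<c\}$.
\end{itemize}
Let $\Lambda'$ be a path measure with the same moments of orders $2,\dots,2m+1$. Then there is a linear isometry $V:L^2(\Lambda)\to L^2(\Lambda')$ with
\[
V\big(\chi(R)\,P\big)=\chi(R)\,P
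\]
for all $P\in\Pol_m$ and all bounded Borel functions $\chi$ on $[0,\infty]$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Our main use of this lemma is with $m=2$. The case $m=1$ gives the next statement. For finite measures on the first family it is, in substance, a case of the result of \cite{New26b} on exponential kernels. We also need it for infinite measures.

\begin{lemma}[Exponential paths]\label{lem_exp}
Fix $\beta>0$. A path measure concentrated on the paths $\phi_r(t)=1-\exp(-rt^\beta)$, $r>0$, is $3$-rigid. The same holds for the paths $\phi_r(t)=\exp(-rt^{-\beta})$, $r>0$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{remark}[Why is $m=1$ not enough?]\label{rem_complete}
The space $\Pol_1$ is spanned by the dilations in $s$ of the single function $1-F(s)^y$. After a Mellin transform in $s$, it supplies only one direction in $L^2(\nu_L)$ at each frequency. Hence $\Pol_1$ is not dense in $L^2(\Lambda_{F,L})$ if $(s,y)\mapsto u_{s,y}$ is injective and $\nu_L$ is not a single atom.
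\end{remark}

\section{The threshold $D(F,L)$}\label{sec_main}
\subsection{General integrators}

\begin{theorem}[Power behavior at the origin]\label{thm_power}
Assume that $F(x)=c_0\,x^\alpha\big(1+O(x^\delta)\big)$ as $x\searrow0$, for some $c_0,\alpha,\delta>0$, and that
\begin{equation}\label{moment}
\int_0^\infty s^p\,\Psi_L\big(-\log F(s)\big)\dd s<\infty\qquad\text{for all }p\ge0 .
\end{equation}
Then $\Lambda_{F,L}$ is $5$-rigid. In particular, $D(F,L)\le5$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Away from the origin $F$ may have atoms, gaps and a singular part. Since $\Psi_L$ grows at most linearly, the integral (\ref{moment}) always converges at zero. So the condition holds for every $L$ if $F$ has bounded support. It also holds if $F$ has moments of all orders and $\IE[L_1^\epsilon]<\infty$ for some $\epsilon\in(0,1]$, because then $\Psi_L(x)=O(x^\epsilon)$ at zero. This covers the Beta laws with every $L$, and the Gamma and Weibull laws with every $L$ that has a finite moment of positive order.

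Next, for $\rho\in\IR$ we consider the distribution functions on $[0,1]$ given by
\[
F_\rho(x):=\exp\Big(\frac{x^\rho-1}{\rho}\Big)\quad(\rho\ne0),\qquad F_0(x):=x .
\]
The cases $\rho=0$ and $\rho=1$ are the two models of \cite{BMS15}, which reappear as Examples 3.5 and 3.6 in \cite{MS18}. The case $\rho=-1$ occurs in \cite{KM18}.

\begin{theorem}[Five components can be necessary]\label{thm_five}
\begin{itemize}
\item[]
\item[(a)] For every admissible pair $(F_\rho,L)$ the measure $\Lambda_{F_\rho,L}$ is $5$-rigid. If $\rho\le0$, it is $4$-rigid.
\item[(b)] If $\rho>0$ and $\nu_L(\mathrm dy)\ge\epsilon\dd y$ on $(0,\epsilon)$ for some $\epsilon>0$, then $D(F_\rho,L)=5$.
\end{itemize}
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Part (b) applies to Gamma, stable and inverse Gaussian subordinators, and to compound Poisson processes with exponential jumps. In these cases the proof constructs explicitly a second exchangeable max-stable sequence with the same four-dimensional margins.

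\begin{theorem}[Does smoothness suffice?]\label{thm_infinite}
There is an admissible pair $(F,L)$ with $D(F,L)=\infty$ such that $F(0)=0$, $F(1)=1$, and $F$ is positive and infinitely differentiable on $(0,\infty)$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

This pair satisfies (\ref{moment}), so only the expansion at the origin is missing from Theorem~\ref{thm_power}. The function $F$ is a universal law in the spirit of Doeblin; see \cite{Gre76} for such laws in the context of maxima.

\subsection{Finitely many jump sizes}

\begin{theorem}[A bound for arbitrary $F$]\label{thm_atoms}
If $\nu_L$ consists of $n$ atoms, then $\Lambda_{F,L}$ is $(2n+2)$-rigid for every $F$. In particular, $D(F,N)\le4$ for a Poisson process $N$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

This is a counterpart of the bound $2n$ in \cite{VS19}, with each of the $n$ laws replaced by the continuum of its rescalings. The case $L=N$ is the family of \cite{Mai18}, where $\ell_d=\ell^F_d$. The following examples show that the bound is attained for $n=1$, and that it can be lowered by at most one for any $n$.

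\subsection{Examples}

\begin{lemma}[Exact thresholds for $L=N$]\label{lem_examples}
The threshold $D=D(F,N)$ takes the following values, and in each case $\Lambda_{F,N}$ is $D$-rigid.
\begin{itemize}
\item[(a)] $D=2$ if $F$ is a non-degenerate lognormal law (H\"usler--Reiss copula).
\item[(b)] $D=3$ if $F(x)=\exp(-x^{-\beta})$ with $\beta>1$ (Gumbel copula), or $F(x)=1-\exp(-x^\beta)$ with $\beta>0$ (Galambos copula).
\item[(c)] $D=4$ if $F(x)=x^\beta/(1+x^\beta)$ with $\beta>1$.
\end{itemize}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

After a power transform the Gumbel sequence is a mixture of iid exponential sequences, so its upper bound should be credited to \cite{New26b}. Part (a) rests on Hardy's uncertainty principle. This tool is applied to Gaussian exchangeable sequences in \cite{ZZ26}, and to positive, positive definite functions in \cite{JMR09}.

\begin{example}[The case $H=L$]
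Let $F$ be the Bernoulli law with $F(0)=e^{-1}$, so that $H=L$. Here the question reduces to a classical moment problem, compare \cite{MS09}. A competitor with the same $\ell_2$ satisfies $\int u(t)(u(t')-u(t))\dd\Lambda'=0$ for $t<t'$. Its paths are therefore single steps $p\,\mathbf 1_{[s,\infty)}$, and by (\ref{mai}) they have an intensity $\mathrm ds\,\pi(\mathrm dp)$. For such processes $\ell_d$ is equivalent to the moments of orders $0,\dots,d-1$ of $b\,\delta_0+p\,\pi(\mathrm dp)$, which can be any finite measure on $[0,1]$.

For $L$ itself, $b=0$ and $p=1-e^{-y}\in(0,1)$. A measure with $n$ atoms in $(0,1)$ is determined on $[0,1]$ by its moments up to order $2n$ and by no shorter initial segment. A measure with infinite support is determined by no finite segment, see \cite[Chapter II]{KS66}. Hence $D=2n+1$ if $\nu_L$ consists of $n$ atoms, and $D=\infty$ otherwise.
\end{example}

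\section{Application: Domains of attraction}\label{sec_app}

We normalize $\ell_1(1)=1$. Let $\{Z_k\}_{k\in\IN}$ be any infinite exchangeable sequence with standard uniform margins. It is \emph{attracted to $\ell$ in dimension $d$} if
\[
\lim_{n\to\infty}n\,\IP\big(Z_k\ge1-t_k/n\text{ for some }k\le d\big)=\ell_d(t_1,\dots,t_d),\qquad t_1,\dots,t_d>0 .
\]
This is the usual condition for the copula of $(Z_1,\dots,Z_d)$ to lie in the maximum domain of attraction of the extreme-value copula given by $\ell_d$.

\begin{theorem}[Attraction in one dimension implies attraction in all]\label{thm_doa}
Let $\Lambda_{F,L}$ be $d$-rigid. If $\{Z_k\}_{k\in\IN}$ is attracted to the function $\ell$ of $H^{(F,L)}$ in dimension $d$, then it is attracted to $\ell$ in every dimension.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

The existence of the higher-dimensional limits is part of the conclusion. For instance, if the pairs of an infinite exchangeable sequence are attracted to a non-degenerate H\"usler--Reiss copula, then all its finite margins are attracted to H\"usler--Reiss copulas. For the models of Theorems~\ref{thm_power} and \ref{thm_five} it is enough to check five components. In the situation of Theorem~\ref{thm_five}(b), four are not enough, since a max-stable sequence lies in its own domain of attraction.

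\section{Conclusion}\label{sec_conc}

A L\'evy subordinator with infinitely many jump sizes is not determined by any of its finite-dimensional copulas. Once it is integrated against a function $F$ as in Theorem~\ref{thm_power} or \ref{thm_five}, five components determine the resulting process among all strong IDT subordinators. For such pairs, the equivalence of two parameterizations, which is raised in \cite[Section 2.2]{MS18}, can therefore be decided from $\ell_5$. The number five is optimal in Theorem~\ref{thm_five}. We do not know whether it is optimal in Theorem~\ref{thm_power}, nor whether the bound $2n+2$ is attained for $n\ge2$.

\section*{Appendix: Proofs}

We use three elementary facts.

\medskip\noindent\textbf{(F1)} \emph{If $k\ne0$ is bounded and integrable on $(0,\infty)$, the functions $k(\cdot/t)$ with rational $t>0$ span a dense subspace of $L^2(\mathrm ds)$.} The Mellin transform $\hat k(z)=\int k(s)s^{z-1}\dd s$ is analytic for $0<\operatorname{Re}z<1$, hence non-zero almost everywhere on the line $z=\frac12+i\xi$. By Plancherel's theorem,
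\begin{equation}\label{planch}
\int_0^\infty k(s/t)\,a(s)\dd s=\frac{\sqrt t}{2\pi}\int_\IR t^{i\xi}\,\hat k\big(\tfrac12+i\xi\big)\,\overline{\hat a\big(\tfrac12+i\xi\big)}\dd\xi .
\end{equation}
If this vanishes for all rational $t$, it vanishes for all $t$, and so $a=0$.

\medskip\noindent\textbf{(F2)} \emph{If $\omega$ is a finite signed measure on $[0,\infty)$ and $\int e^{-y\tau}\omega(\mathrm dy)=O(e^{-c\tau})$ as $\tau\to\infty$, then $\omega$ vanishes on $[0,c)$.} The entire function $\int_{[0,c)}e^{(c-y)z}\omega(\mathrm dy)$ has exponential type and is bounded on $\{\operatorname{Re}z\le0\}$ and on $(0,\infty)$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants it is bounded, hence constant. It tends to zero as $z\to-\infty$.

\medskip\noindent\textbf{(F3)} \emph{If an isometry from a subspace of $L^2(\Lambda)$ into $L^2(\Lambda')$ maps every monomial to itself, then all moments of orders $k\ge2$ agree.} Indeed, each such moment is an inner product of two monomials.

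\begin{proof}[Proof of Lemma \ref{lem_flat}]
Let $\Lambda'$ have the same moments of orders $2,\dots,2m+2$. The identity on $\Pol_{m+1}$ extends to an isometry $V$ from its closure $E\subset L^2(\Lambda)$ into $L^2(\Lambda')$. Multiplication by $u(t)$ is a contraction on both spaces and maps $\Pol_m$ into $\Pol_{m+1}$. As $\Pol_m$ is dense in $E$, this multiplication leaves $E$ invariant and commutes with $V$. By induction on the degree, $E$ contains all monomials and $V$ fixes them. Now apply (F3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_rate}]
If $a\perp\Pol_m$, then (T) applies for every $c$ and gives $a=0$. So $\Pol_m$ is dense in $L^2(\Lambda)$, and the identity on $\Pol_m$ extends to an isometry $V:L^2(\Lambda)\to L^2(\Lambda')$. Moreover,
\begin{equation}\label{local}
\int g_n\,(Va)^2\dd\Lambda'=\int g_n\,a^2\dd\Lambda,\qquad a\in L^2(\Lambda).
\end{equation}
For $a\in\Pol_m$ this involves only moments of orders $2,\dots,2m+1$, and it extends by continuity.

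Fix $c\ge0$. Let $\Pi$ and $\Pi'$ denote multiplication by $\mathbf 1_{\{R>c\}}$ on $L^2(\Lambda)$ and $L^2(\Lambda')$. The set $\{R>c\}$ is the increasing union of the sets
\[
B_j:=\big\{u:\ g_n(u)\le j\,e^{-(c+1/j)n}\text{ for all }n\in\IN\big\},\qquad j\in\IN .
\]
First let $a\in L^2(\Lambda)$ vanish outside $B_j$. By (\ref{local}), $\sum_ne^{(c+1/(2j))n}g_n$ is finite $\Lambda'$-almost everywhere on $\{Va\ne0\}$, so $R>c$ there. Letting $j\to\infty$ gives $V\Pi=\Pi'V\Pi$.

Next let $b\in L^1(\Lambda')\cap L^2(\Lambda')$ vanish outside $B_j$. Since $g_\tau$ is non-increasing in $\tau$, every family $q_\tau$ as in (T) satisfies
\[
\int(V^*b)\,q_\tau\dd\Lambda=\int b\,q_\tau\dd\Lambda'=O\big(e^{-(c+1/j)\tau}\big).
\]
By (T), $V^*b$ vanishes on $\{R\le c\}$. Such $b$ are dense in the range of $\Pi'$, so $V^*\Pi'=\Pi V^*\Pi'$. Taking adjoints gives $\Pi'V=\Pi'V\Pi$.

Thus $V\Pi=\Pi'V$ for every $c\ge0$. By the monotone class theorem, $V$ commutes with multiplication by every bounded Borel function of $R$.
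\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_exp}]
Take $g_\tau=\bar u(\tau^{1/\beta})$ for the first family and $g_\tau=u(\tau^{-1/\beta})$ for the second. In both cases $g_\tau(\phi_r)=e^{-r\tau}$ and $R(\phi_r)=r$. The functions $q_\tau=g_{\tau+1}-g_{\tau+2}$ lie in $\Pol_1$ and satisfy $0\le q_\tau\le g_\tau$. Since
\[
\int a\,q_\tau\dd\Lambda=\int e^{-r\tau}\,a\,(e^{-r}-e^{-2r})\dd\Lambda
\]
is the Laplace transform of a finite signed measure, (F2) gives (T) with $m=1$.

Let $\Lambda'$ have the same moments of orders two and three, and take $V$ from Lemma~\ref{lem_rate}. Set $\phi_0=\phi_\infty=0$. The functions $\mathbf 1_{\{R\in\{0,\infty\}\}}u(t)$ and $\phi_R(t)u(t')-\phi_R(t')u(t)$ vanish in $L^2(\Lambda)$, hence in $L^2(\Lambda')$. So $\Lambda'$-almost every path has $0<R<\infty$ and is of the form $u=A\phi_R$. Here $0<A\le1$, because $\sup_t\phi_R(t)=1$. Furthermore,
\[
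\int\phi_R(1)\,u(1)^2\dd\Lambda'=\int\phi_R(1)\,u(1)^2\dd\Lambda=\int u(1)^3\dd\Lambda=\int u(1)^3\dd\Lambda',
\]
which forces $A=1$. Every monomial therefore equals the same function $\chi(R)u(t)$ under both measures, and (F3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_power}]
Write $\Lambda=\Lambda_{F,L}$ and take $g_\tau=\bar u(e^{\tau/\alpha})$. The expansion of $F$ gives $R(u_{s,y})=y$. We view elements of $L^2(\Lambda)$ as functions of $(s,y)$. Left limits of $F$ play no role in integrals over $s$.

\emph{Step 1: (T) holds with $m=2$.} Let $a$ and $c$ satisfy the premise of (T). Fix $t>0$ and put $b_t(s,y):=a(s,y)\big(1-F(s/t)^y\big)$. By the Cauchy--Schwarz inequality and (\ref{moment}),
\begin{equation}\label{bt}
\iint(1+s)^p\,|b_t(s,y)|\dd s\,\nu_L(\mathrm dy)<\infty\qquad\text{for all }p\ge0 .
\end{equation}
The choice $q_\tau=u(t)\,g_\tau\in\Pol_2$ yields
\begin{equation}\label{decay}
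\iint b_t(s,y)\,F\big(se^{-\tau/\alpha}\big)^y\dd s\,\nu_L(\mathrm dy)=O(e^{-c\tau}).
\end{equation}
Suppose that $a=0$ on $\{y<y_0\}$ for some $y_0\in[0,c)$, which is trivially true for $y_0=0$. Put $y_1:=\min\{c,\,y_0+\delta/\alpha\}$. There is a constant $C$ such that for all $x>0$
\[
F(x)^y\le Cx^{\alpha y_1}\quad(y\ge y_1),\qquad
\big|F(x)^y-(c_0x^\alpha)^y\big|\le Cx^{\alpha y+\delta}\quad(0<y\le y_1).
\]
For small $x$ this follows from the expansion, and for $x$ bounded away from zero it follows from $F\le1$. For $x=se^{-\tau/\alpha}$, $\tau\ge0$ and $y\ge y_0$, both right-hand sides are at most $C(1+s)^{\alpha c+\delta}e^{-y_1\tau}$. So (\ref{bt}) and (\ref{decay}) give
\[
\int_{[y_0,y_1)}e^{-y\tau}\,c_0^{\,y}\int_0^\infty s^{\alpha y}\,b_t(s,y)\dd s\;\nu_L(\mathrm dy)=O(e^{-y_1\tau}).
\]
By (F2), for $\nu_L$-almost every $y\in[y_0,y_1)$ the inner integral vanishes for all rational $t$. This says that $a(\cdot,y)$ is orthogonal to the rational dilations of $k_y(s):=s^{\alpha y}(1-F(s)^y)$.

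Since $\Psi_L(x)\ge\Psi_L(1)\min\{x,1\}$, condition (\ref{moment}) implies that $F$ has moments of all orders. Hence $k_y$ is bounded and integrable, and (F1) gives $a=0$ on $\{y<y_1\}$. After finitely many repetitions we obtain $a=0$ on $\{y<c\}$.

\emph{Step 2: Rigidity.} Let $\Lambda'$ have the same moments of orders $2,\dots,5$, and take $V$ from Lemma~\ref{lem_rate}. The functions $\chi(R)u(t)$ span a dense subspace of $L^2(\Lambda)$. Indeed, if $a$ is orthogonal to all of them, then for almost every $y$ the function $a(\cdot,y)$ is orthogonal to the rational dilations of $1-F^y$, and (F1) applies. On these functions,
\[
V\big(u(t')\,\chi(R)\,u(t)\big)=u(t')\,\chi(R)\,u(t)=u(t')\,V\big(\chi(R)\,u(t)\big),
\]
because $u(t')u(t)\in\Pol_2$. So $V$ commutes with multiplication by $u(t')$ on all of $L^2(\Lambda)$. It therefore fixes every monomial, and (F3) completes the proof.
\end{proof}

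\begin{proof}[Proof of Theorem \ref{thm_five}]
We regard paths as functions of the new time $\tau(t)=-t^{-\rho}/\rho$, or $\tau(t)=\log t$ if $\rho=0$. It increases through an open interval $I$, which equals $(-\infty,0)$, $\IR$ or $(0,\infty)$ for $\rho>0$, $\rho=0$ or $\rho<0$, respectively. The paths of $\Lambda=\Lambda_{F_\rho,L}$ become
\begin{equation}\label{shifted}
\bar u(\tau)=e^{-\lambda(\tau-\sigma)_+},\qquad\text{where }\lambda=ys^\rho,\quad\sigma=\tau(s)\in I .
\end{equation}

(a) Let $\Lambda'$ have the same moments of orders $2,\dots,5$, or of orders $2,\dots,4$ if $\rho\le0$. We show that $\Lambda'=\Lambda$.

\emph{Step 1: Continuity.} Along the dyadic partitions of a compact subinterval of $I$, the sum of squared increments of $u$ decreases to the sum of its squared jumps. These sums are integrable quadratic forms in $u$. Hence $\Lambda'$-almost every path is continuous.

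\emph{Step 2: A functional equation.} We claim for $\tau_0<\tau_1<\tau_2$ in $I$ that
\begin{equation}\label{midpoint}
u(\tau_0)\,\Big(\bar u(\tau_1)\,\bar u(\tau_2)-\bar u\big(\tfrac{\tau_1+\tau_2}2\big)^2\Big)^2=0\qquad\Lambda'\text{-almost everywhere.}
\end{equation}
The left-hand side is non-negative, vanishes under $\Lambda$, and consists of monomials of degrees three to five. This proves the claim if the moments agree up to order five.

If $\rho\le0$, then $I$ is unbounded above and we can argue with order four. Let $\tilde\Lambda'$ be the image of the finite measure $u(\tau_0)\bar u(\tau_0)^3\Lambda'(\mathrm du)$ under $u\mapsto v:=1-\bar u(\tau_0+\cdot)/\bar u(\tau_0)$, with the zero path discarded. Define $\tilde\Lambda$ from $\Lambda$ in the same way. The moments of $\tilde\Lambda'$ of order $k\in\{1,2,3\}$ are
\[
\int u(\tau_0)\,\bar u(\tau_0)^{3-k}\prod_{j=1}^k\big(u(\tau_0+x_j)-u(\tau_0)\big)\dd\Lambda' .
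\]
They involve only degrees two to four, so they agree with those of $\tilde\Lambda$. The latter measure is concentrated on the paths $1-e^{-\lambda x}$. By Lemma~\ref{lem_exp} all moments agree. Hence $\big(\bar v(x_1)\bar v(x_2)-\bar v(\frac{x_1+x_2}2)^2\big)^2$ has $\tilde\Lambda'$-integral zero. Since (\ref{midpoint}) is trivial when $\bar u(\tau_0)=0$ or $v\equiv0$, the claim follows.

\emph{Step 3: Form of the paths.} Take a continuous path that satisfies (\ref{midpoint}) for all rational triples, and let $\sigma:=\inf\{\tau\in I:u(\tau)>0\}$. On $(\sigma,\sup I)$ we have $\bar u(\tau_1)\bar u(\tau_2)=\bar u(\frac{\tau_1+\tau_2}2)^2$, and $\bar u(\sigma+)=1$. The equation excludes a first zero of $\bar u$, so $\log\bar u$ is affine on this interval. It is negative and tends to zero at $\sigma$. Thus $\sigma$ is finite and $u$ has the form (\ref{shifted}) with $\lambda>0$, except that $\sigma=0\notin I$ is possible if $\rho<0$.

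\emph{Step 4: Identification.} We now view both $\Lambda$ and $\Lambda'$ as measures in $(\lambda,\sigma)$. Put $k_\lambda(z):=e^{-\lambda z_+}-e^{-2\lambda z_+}$. For $\tau\in I$ and small $x\ge0$, $h>0$,
\[
u(\tau)\big(u(\tau+x+h)-u(\tau+x)\big)=e^{-\lambda x}\,(1-e^{-\lambda h})\,k_\lambda(\tau-\sigma).
\]
By uniqueness of Laplace transforms in $x$, the function $\chi(\lambda)k_\lambda(\tau-\sigma)$ has the same integral under both measures, for every bounded Borel $\chi$ with compact support in $(0,\infty)$. For $\psi\in C^2_c(I)$, integration by parts gives
\[
\int_I k_\lambda(\tau-\sigma)\,\big(\psi''-3\lambda\psi'+2\lambda^2\psi\big)(\tau)\dd\tau=\lambda\,\psi(\sigma).
\]
Fubini's theorem applies because $0\le k_\lambda(\tau-\sigma)\le u(\tau)$. So $\lambda\chi(\lambda)\psi(\sigma)$ also has the same integral under both measures, and $\Lambda'=\Lambda$ on $\{\sigma\in I\}$. This set carries $\Lambda$, and equality of the second moments leaves no further mass for $\Lambda'$.

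\medskip
(b) Now $I=(-\infty,0)$. Fix $\sigma_0<0$ with $|\sigma_0|\le\log2$ and $2\rho|\sigma_0|<\epsilon$. For $\sigma\in[\sigma_0,0)$ define
\[
\bar v_{\sigma,w}(\tau):=w\,e^{-x}+(1-w)\,e^{-2x},\qquad x:=(\tau-\sigma)_+\in[0,\log2).
\]
This expression equals $e^{-2x}\big(1+w(e^x-1)\big)$, and its derivative in $x$ is $-e^{-2x}\big(2-w(2-e^x)\big)$. Hence $v_{\sigma,w}\in\U$ for all $w\in[-1,2]$.

At $w=2$ the derivative in $x$ vanishes at $x=0$. So $\bar v_{\sigma,2}(\tau)$ is continuously differentiable in $\sigma$, and
\[
\partial_\sigma\bar v_{\sigma,2}=2\,(e^{-x}-e^{-2x})=2\,\partial_w\bar v_{\sigma,w}.
\]
For $P\in\Pol_4$ put $p_\sigma(w):=P(v_{\sigma,w})$. This is a polynomial of degree at most four in $w$. It vanishes for $\sigma$ close to zero, and it satisfies $\partial_\sigma p_\sigma(2)=2p_\sigma'(2)$. With $h:=\sigma-\sigma_0$ we obtain
\[
0=\int_{\sigma_0}^0\partial_\sigma\big(h\,p_\sigma(2)\big)\dd\sigma=\int_{\sigma_0}^0\big(p_\sigma(2)+2h\,p'_\sigma(2)\big)\dd\sigma .
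\]
Every polynomial $p$ of degree at most four satisfies
\[
2p'(2)=\tfrac23\,p(-1)-9\,p(0)+\tfrac{64}3\,p(\tfrac12)-18\,p(1)+5\,p(2),
\]
as one checks on $1,w,\dots,w^4$. The negative weights sit at $w=0$ and $w=1$, where $v_{\sigma,w}$ has the form (\ref{shifted}). Consequently, the two finite positive measures
\begin{align*}
\Gamma_0&:=\int_{\sigma_0}^0\big(9h\,\delta_{v_{\sigma,0}}+18h\,\delta_{v_{\sigma,1}}\big)\dd\sigma,\\
\Gamma_1&:=\int_{\sigma_0}^0\big(\tfrac23h\,\delta_{v_{\sigma,-1}}+\tfrac{64}3h\,\delta_{v_{\sigma,1/2}}+(1+5h)\,\delta_{v_{\sigma,2}}\big)\dd\sigma
\end{align*}
have the same moments of orders one to four.

We return to the original time. Let $\Gamma_i^*$ be the image of $\mathrm dr\,\Gamma_i(\mathrm du)$ under $(r,u)\mapsto u(\cdot/r)$, $r>0$. All paths charged by $\Gamma_i$ vanish on $[0,s_0]$, where $\tau(s_0)=\sigma_0$. So $\Gamma_0^*$ and $\Gamma_1^*$ are path measures of the kind arising from (\ref{mai}), and their moments of orders one to four agree.

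The paths $v_{\sigma,1}$ and $v_{\sigma,0}$ equal $u_{s,y}$ with $s=\tau^{-1}(\sigma)\ge s_0$ and with $y=\rho|\sigma|$ and $y=2\rho|\sigma|$, respectively. Also $u_{s,y}(\cdot/r)=u_{rs,y}$. Hence $\Gamma_0^*$ is the image of $\mathrm ds\,\nu_0(\mathrm dy)$ for a measure $\nu_0$ on $(0,\epsilon)$ with bounded density. Choose $\eta>0$ with $\eta\nu_0\le\nu_L$. Then
\[
\Lambda':=\Lambda-\eta\,\Gamma_0^*+\eta\,\Gamma_1^*
\]
belongs to a strong IDT subordinator with $\ell_4'=\ell_4$. The dilations of $v_{\sigma,2}$ are not of the form (\ref{shifted}), so $\Lambda'\ne\Lambda$. The proof of (a) then shows that $\ell_5'\ne\ell_5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_infinite}]
Let $\mathcal K$ be the set of absolutely continuous probability laws on $(0,\infty)$ with finite mean, metrized by $\|K\|:=\int(1+x)\,|\mathrm dK|$. This space is separable and has no isolated points.

\emph{Step 1: A function $F$ whose rescaled powers are dense in $\mathcal K$.} Take a dense sequence $E_n\in\mathcal K$ of laws with smooth densities that have compact support in $(0,\infty)$. Let $e_n$ be the right end point of the support of $E_n$, and put $G_n:=(1+nE_n)/(n+1)$ on $[0,\infty)$. We set
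\[
F(x):=\prod_{n\ge1}G_n(x/a_n)^{1/y_n},\qquad K_n(x):=F(a_nx)^{y_n},
\]
with positive constants satisfying $a_1e_1=y_1=1$, $a_{n+1}e_{n+1}\le a_ne_n/2$ and $y_{n+1}\le y_n/2$. The product is locally finite on $(0,\infty)$. So $F$ is smooth and positive there, $F(0+)=0$, and the right end point of its support is one.

The law $K_n$ is that of $M_n=\max\{X_n,X_n',X_n''\}$, where the three independent variables correspond to the factors with index $j=n$, $j<n$ and $j>n$. Thus $X_n\sim G_n$, $X_n'\le1/a_n$ and $X_n''\le a_{n+1}e_{n+1}/a_n$. We choose the constants recursively. Given $a_n$, take $y_n$ so small that
\[
(1+e_n+1/a_n)\,\IP(X_n'>0)\le1/n .
\]
Then take $a_{n+1}$ so small that the bound on $X_n''$ lies below one and below the support of $E_n$.

Realize $X_n$ as a variable $S_n\sim E_n$ which is replaced by zero, independently, with probability $1/(n+1)$. Then $M_n=S_n$ unless $X_n'>0$ or $X_n=0$. Therefore
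\[
\|K_n-E_n\|\le\IE\big[(2+M_n+S_n)\mathbf 1_{\{M_n\ne S_n\}}\big]\le\frac2n+\frac{3+\IE[S_n]}{n+1}\le\frac{5\|E_n\|}n .
\]
It follows that $\{K_n\}_{n\ge2}$ is dense in $\mathcal K$.

\emph{Step 2: A linear relation in each dimension $d$.} Let $K,K'\in\mathcal K$ with $\theta:=\|K-K'\|\in(0,1)$. Let $M$ be the minimum of the two measures, normalized to mass one. Then
\[
K=(1-\theta)M+\theta A,\qquad K'=(1-\theta)M+\theta A',
\]
where $M,A,A'\in\mathcal K$ have norms at most $3\|K\|$. The map $w\mapsto\ell_d^{(1-w)M+wA}$ is a polynomial of degree at most $d$. Lagrange interpolation at the nodes $0,1/d,\dots,1$ writes $\ell_d^K-\ell_d^M$ as a combination of its values there, with coefficients $O(\theta)$. The same applies to $K'$. We obtain a finite sum
\[
\ell_d^K-\ell_d^{K'}=\sum_jb_j\,\ell_d^{B_j},\qquad B_j\in\mathcal K,\qquad\sum_j|b_j|\,\|B_j\|\le C_d\,\theta\,\|K\| .
\]
By Step 1, for every $K$ we may take $K'=K_n$ with $n\ge2$, $\|K_n\|\le2\|K\|$ and $C_d\theta\le1/2$. We start with $K=K_1$, apply the same decomposition to each $B_j$, and iterate. Since $\ell^B_d(t_1,\dots,t_d)\le\|B\|\sum_kt_k$, the remainders tend to zero, and
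\[
\ell_d^{K_1}=\sum_{n\ge2}c_n\,\ell_d^{K_n},\qquad\sum_{n\ge2}|c_n|\,\|K_n\|\le4\|K_1\| .
\]

\emph{Step 3: The L\'evy measure.} Put $c_1:=-1$ and $\omega_d:=\sum_nc_na_n^{-1}\delta_{y_n}$. Since $\ell_d^{K_n}=\ell_d^{F^{y_n}}/a_n$, we have $\omega_d\ne0$ and
\[
\int\ell_d^{F^y}\,\omega_d(\mathrm dy)=0,\qquad\int\Psi_F\dd|\omega_d|\le5\|K_1\|,\qquad\text{where }\Psi_F(y):=\ell_1^{F^y}(1).
\]
Let $\nu_L:=\sum_d2^{-d}|\omega_d|$. Then $\int\Psi_F\dd\nu_L<\infty$. By concavity $\Psi_F(y)\ge\Psi_F(1)\min\{y,1\}$, so $\nu_L$ is a L\'evy measure and $(F,L)$ is admissible.

For each $d$, the L\'evy measure $\nu_L+2^{-d}\omega_d$ gives the same $\ell_d$. The laws $F^{y_n}$ are distinct and share the right end point one, so none is a rescaling of another. By the uniqueness in (\ref{mai}), the two processes have different laws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_atoms}]
Let $y_1,\dots,y_n$ be the atoms. We embed $L^2(\Lambda_{F,L})$ isometrically into $L^2(\mathrm ds;\IR^n)$ by
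\[
a\mapsto\big(\nu_L(\{y_i\})^{1/2}\,a(u_{s,y_i})\big)_{i\le n}.
\]
Each $\Pol_m$ becomes a dilation invariant space of bounded, integrable functions. Their Mellin transforms $\hat P(z)\in\mathbb C^n$ are analytic in the strip $0<\operatorname{Re}z<1$. Let $r_m$ be the maximum over the strip of the dimension of the complex span of $\{\hat P(z):P\in\Pol_m\}$. Since $1\le r_1\le\dots\le r_{n+1}\le n$, there is an $m\le n$ with $r_m=r_{m+1}=:r$.

Choose $P_1,\dots,P_r\in\Pol_m$ whose transforms are linearly independent at some point. By analyticity they are independent outside a discrete set. Outside this set, their span contains $\hat Q(z)$ for every $Q\in\Pol_{m+1}$.

Now let $a\perp\Pol_m$. The vector form of (\ref{planch}) shows that $\hat a(z)$ is orthogonal to $\hat P_1(z),\dots,\hat P_r(z)$ for almost every $z$ with real part $\frac12$. It is then orthogonal to $\hat Q(z)$, so $a\perp\Pol_{m+1}$. Lemma~\ref{lem_flat} applies.
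\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_examples}]
\emph{Upper bounds.} Rigidity in (b) follows from Lemma~\ref{lem_exp}, and in (c) from Theorem~\ref{thm_atoms}. For (a) we use two classical theorems. By \cite{Har33}, if $|f(x)|\le Ce^{-x^2/(4v)}$ and $|\int e^{i\xi x}f(x)\dd x|\le Ce^{-v\xi^2}$, then $f$ is a multiple of $e^{-x^2/(4v)}$. By \cite{Cra36}, the convolution factors of a normal law are normal.

Let $\mu_u$ be the measure on $\IR$ with distribution function $x\mapsto u(e^x)$. Put $\tilde\mu_u(\mathrm dx):=e^{-x^2}\mu_u(\mathrm dx)$, and let $\kappa_u$ be the convolution of $\tilde\mu_u$ with its reflection. Under $\Lambda=\Lambda_{F,N}$ we have $\mu_u=\mathcal N(m,\varsigma^2)$, where $\varsigma$ is fixed and $m$ has intensity proportional to $e^m\mathrm dm$. Hence $\int\kappa_u\dd\Lambda$ is a finite multiple of $\mathcal N(0,2v)$, with $1/v=2+1/\varsigma^2$.

Let $\Lambda'$ be as in the definition of $2$-rigidity. The second moments determine $\int\mu_u\otimes\mu_u\dd\Lambda'$, so $\int\kappa_u\dd\Lambda'=\int\kappa_u\dd\Lambda$. Both $\kappa_u$ and its Fourier transform are non-negative. By Hardy's theorem, $\int_A\kappa_u\dd\Lambda'$ is therefore a multiple of $\mathcal N(0,2v)$ for every measurable $A$. Comparing Fourier transforms at rational points, we see that the same is true of $\kappa_u$ for almost every $u$. Cram\'er's theorem then gives $\mu_u=p\,\mathcal N(m,\varsigma^2)$, with $m=m(u)$ and $p=p(u)\in(0,1]$.

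The image of $\int\mu_u\otimes\mu_u\dd\Lambda'$ under $(x,x')\mapsto(x+x')/2$ is $\int p^2\,\mathcal N(m,\varsigma^2/2)\dd\Lambda'$. By uniqueness of two-sided Laplace transforms, $m$ has the same intensity under $p^2\Lambda'$ as under $\Lambda$. Hence
\[
\int u(1)\dd\Lambda=\int p\,u(1)\dd\Lambda'\le\int u(1)\dd\Lambda'\le\int u(1)\dd\Lambda .
\]
So $p=1$ almost everywhere, and $\Lambda'=\Lambda$.

\emph{Lower bounds.} A pure drift matches $\ell_1$, so $D\ge2$ in (a). For (b) and (c) put $K_w:=wF+(1-w)F(h\,\cdot)$, with $h=1/2$ in the Gumbel case and $h=2$ otherwise. The density ratio $hF'(hx)/F'(x)$ is bounded above in (b), and bounded above and away from zero in (c). So for some $\eta>0$, $K_w$ is a distribution function for $w\in[0,1+\eta]$ in (b), and for $w\in[-\eta,1+\eta]$ in (c).

Since $\ell_d^{K_0}=\ell_d^F/h$, a variable $W$ that is uniform on $\{0,1\}$ satisfies
\[
\ell_d^F=\frac{2h}{1+h}\,\IE\big[\ell_d^{K_W}\big],\qquad d\in\IN .
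\]
The function $\ell_d^{K_w}$ is a polynomial of degree at most $d$ in $w$. At $(1,\dots,1)$ its coefficient of $w^d$ is $-\int(F(s)-F(hs))^d\dd s\ne0$. So it suffices to replace $W$ by a variable $W'$ in the permitted range that has the same first two (resp.\ three) moments and a different next one.

Take $a=1+2\eta$. In (b), let $2W'-1$ equal $a$ with probability $1/(1+a^2)$, and $-1/a$ otherwise. In (c), let $2W'-1$ equal $\pm a$ with probability $1/(2a^2)$ each, and zero otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_doa}]
By de Finetti's theorem, the variables $1-Z_k$ are conditionally iid with a random distribution function $U$. Let $\bar\U$ be the space of all non-decreasing, right-continuous functions from $[0,\infty)$ to $[0,1]$. It is compact and metrizable under almost everywhere convergence. Let $\Lambda_n$ be $n$ times the law of $U(\cdot/n)$ on $\bar\U$. Then $\int u(t)\dd\Lambda_n=\min\{t,n\}$ and
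\[
n\,\IP\big(Z_k\ge1-t_k/n\text{ for some }k\le j\big)=\int\Big(1-\prod_{k=1}^j\bar u(t_k)\Big)\dd\Lambda_n,\qquad j\in\IN .
\]
By inclusion and exclusion, the moments of $\Lambda_n$ of orders up to $d$ converge to those of $\Lambda_{F,L}$. We have to show this for all orders.

The function $\vartheta(u):=\int_0^\infty e^{-t}u(t)\dd t$ is continuous, and the measures $\vartheta\Lambda_n$ have mass at most one. Every subsequence therefore has a further subsequence along which they converge weakly, say to $Q$. Put $\Lambda':=Q/\vartheta$ on $\{\vartheta>0\}$.

For $\varphi\in C_c(0,\infty)$, the functional $\langle\varphi,u\rangle:=\int\varphi u\dd t$ is continuous and bounded in modulus by a multiple of $\vartheta$. If $\varphi\ge0$, the quotient $\langle\varphi,u\rangle/\vartheta(u)$, extended by zero, is lower semicontinuous. So $\int\langle\varphi,u\rangle\dd\Lambda'\le\int t\,\varphi(t)\dd t$. By monotonicity, $\int u(t)\dd\Lambda'\le t$ for all $t\ge0$, and $\Lambda'$ is a path measure.

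For $k\ge2$, the function $\prod_{j\le k}\langle\varphi_j,u\rangle/\vartheta(u)$, extended by zero, is continuous on $\bar\U$. Hence, along the subsequence, the moment functions of order $k$ converge to that of $\Lambda'$ when integrated against product test functions. They are locally bounded and $1$-Lipschitz in each argument, and the moment function of $\Lambda'$ is right-continuous. By the Arzel\`a--Ascoli theorem the convergence is pointwise.

In particular, $\Lambda'$ and $\Lambda_{F,L}$ have the same moments of orders $2,\dots,d$, and by rigidity of all orders $k\ge2$. The limits do not depend on the subsequence, which proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bernhart et al.\ (2015)]{BMS15} G.~Bernhart, J.-F.~Mai, M.~Scherer, On the construction of low-parametric families of min-stable multivariate exponential distributions in large dimensions, \emph{Depend. Model.} 3 (2015).
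\bibitem[Cram\'er (1936)]{Cra36} H.~Cram\'er, \"Uber eine Eigenschaft der normalen Verteilungsfunktion, \emph{Math. Z.} 41 (1936).
\bibitem[Curto, Fialkow (1996)]{CF96} R.~Curto, L.~Fialkow, Solution of the truncated complex moment problem for flat data, \emph{Mem. Amer. Math. Soc.} 119 (1996).
\bibitem[Green (1976)]{Gre76} R.F.~Green, Partial attraction of maxima, \emph{J. Appl. Probab.} 13 (1976).
\bibitem[Hardy (1933)]{Har33} G.H.~Hardy, A theorem concerning Fourier transforms, \emph{J. London Math. Soc.} 8 (1933).
\bibitem[Jaming et al.\ (2009)]{JMR09} P.~Jaming, M.~Matolcsi, S.~R\'ev\'esz, On the extremal rays of the cone of positive, positive definite functions, \emph{J. Fourier Anal. Appl.} 15 (2009).
\bibitem[Karlin, Studden (1966)]{KS66} S.~Karlin, W.~Studden, \emph{Tchebycheff Systems}, Interscience (1966).
\bibitem[Kopp, Molchanov (2018)]{KM18} C.~Kopp, I.~Molchanov, Series representation of time-stable stochastic processes, \emph{Probab. Math. Statist.} 38 (2018).
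\bibitem[Mai (2018)]{Mai18} J.-F.~Mai, Extreme-value copulas associated with the expected scaled maximum of independent random variables, \emph{J. Multivariate Anal.} 166 (2018).
\bibitem[Mai (2020)]{Mai20} J.-F.~Mai, Canonical spectral representation for exchangeable max-stable sequences, \emph{Extremes} 23 (2020); numbering as in arXiv:1809.05338.
\bibitem[Mai, Scherer (2009)]{MS09} J.-F.~Mai, M.~Scherer, L\'evy-frailty copulas, \emph{J. Multivariate Anal.} 100 (2009).
\bibitem[Mai, Scherer (2014)]{MS14} J.-F.~Mai, M.~Scherer, Characterization of extendible distributions with exponential minima via processes that are infinitely divisible with respect to time, \emph{Extremes} 17 (2014).
\bibitem[Mai, Scherer (2018)]{MS18} J.-F.~Mai, M.~Scherer, Subordinators which are infinitely divisible w.r.t.\ time: Construction, properties, and simulation of max-stable sequences and infinitely divisible laws, arXiv:1810.06379.
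\bibitem[Mai, Scherer (2020)]{MS20} J.-F.~Mai, M.~Scherer, On the structure of exchangeable extreme-value copulas, \emph{J. Multivariate Anal.} 180 (2020).
\bibitem[Newman (2026a)]{New26a} M.~Newman, Rigidity of infinite exchangeable sequences with Gaussian marginals, arXiv:2606.18654.
\bibitem[Newman (2026b)]{New26b} M.~Newman, On rigidity of infinite exchangeable sequences, arXiv:2610.18992.
\bibitem[Vandermeulen, Scott (2019)]{VS19} R.~Vandermeulen, C.~Scott, An operator theoretic approach to nonparametric mixture models, \emph{Ann. Statist.} 47 (2019).
\bibitem[Zheng, Zhou (2026)]{ZZ26} Y.~Zheng, Q.~Zhou, Gaussian rigidity for infinite exchangeable sequences, arXiv:2606.25976.
\end{thebibliography}

\end{document}
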